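# Exact Distributed Linear Programming Can Need a Number of Rounds Exponential in the Number of Coupling Constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study how many communication rounds $N$ agents with private polytopes need to solve exactly a linear program with $d$ coupling constraints. We construct problems with $d=O(\log N)$, local polytopes of quasi-polynomial size and data of $\mathrm{poly}(N)$ bits, on which every algorithm with messages of $\mathrm{poly}(N)$ bits needs $N-1\ge 2^d-1$ rounds, even on a complete graph. We also give two algorithms whose round counts do not depend on the bit length of the data. Together with the lower bound they settle two regimes, in terms of the problem size $n$. For fixed $d$, large $n$ and messages of about $n^{1/\ell}$ numbers, $\Theta(\ell^d)$ rounds are necessary and sufficient. For box constraints and $\log n\le d\le n^c$, with $c$ a small constant, the least simultaneous bound on rounds and on numbers per message is $\exp(\Theta(\sqrt{\log n\,\log d}))$. Local computation is not counted.**

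## I. Introduction

Decomposition methods rest on the expectation that a linear program is easy to distribute if few constraints couple its blocks. Bürger, Notarstefano and Allgöwer [1] turned the Dantzig–Wolfe method [2] into an algorithm without a coordinator, in which $N$ agents with $d$ coupling constraints exchange bases of $N+d$ columns. They proved that an exact optimum is reached in finite time, but gave no bound on this time. One would like a bound that is small whenever $d$ is small and that does not depend on the numbers in the data.

Such a bound is known when the agents share $d$ variables and split $n$ constraints, the setting of constraints consensus [3]. With messages of about $n^{1/\ell}$ numbers, Clarkson's sampling method [4] needs $O(d\ell)$ rounds [5]. This improved the $O(\ell^{d-1})$ bound of Chan and Chen [6], and $\Omega(\ell)$ rounds are necessary [5]. See [7], [8] for related communication bounds.

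For coupled programs the known methods are less satisfactory. The round count of cutting-plane methods grows with the bit length of the data. Clarkson's method, applied to the master program, needs a number of rounds linear in $N+d$. Nested search [9]–[12] has $d$ in the exponent. It is natural to hope that nested search can be improved in the way [5] improved [6].

The contributions of this paper are as follows. First, we prove that no such improvement exists. On suitable problems, information has to travel through $\binom{d+\ell}{d}-1$ agents one after the other, whatever the messages encode (Theorem 4.4). Hence no algorithm has both rounds and numbers per message polynomial in $d$ and $\log n$. We are not aware of an earlier unconditional bound of this kind. Second, we give a new algorithm for box constraints that needs $(d\log n)^{O(\ell)}$ rounds, so that $d$ leaves the exponent (Theorem 5.3). With a sampled version of nested search, this yields the two tight results in the abstract (Corollary 5.4).

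We describe the problem and the network in § II and review prices and sampling in § III. The lower bound is proved in § IV, and the algorithms are analyzed in § V.

## II. Problem Statement

### A. Distributed Linear Programs

Agent $i\in\{1,\dots,N\}$ knows a cost vector $c_i$, a matrix $A_i$ with $d$ rows and a nonempty polytope $\mathcal X_i$. All agents know $b\in\mathbb R^d$. The problem is

$$OP:\qquad \phi^*=\min_{x_i\in\mathcal X_i}\ \sum_{i=1}^N c_i^Tx_i\quad\text{s.t.}\quad\sum_{i=1}^N A_ix_i=b,$$

and it is assumed to be feasible. Each extreme point $x$ of $\mathcal X_i$ generates a *column* $(c_i^Tx,A_ix)$. The entries of $b$ and of the columns are integers with at most $L$ bits.

The *size* $n\ge\max\{N,d,4\}$ is an upper bound on the total number of edge directions of the $\mathcal X_i$. A *box problem* is one in which every $\mathcal X_i$ is a product of intervals, possibly degenerate. In that case $n$ bounds the number of variables, and $L$ refers to the integer coefficients and interval ends. A *word* is a string of $(dL\log n)^{c_0}$ bits, where $c_0$ is a large fixed constant. Logarithms are binary.

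Our algorithms give $\phi^*$ to all agents and give agent $i$ its part of one optimal solution. The lower bounds hold even if only agent 1 has to announce $\phi^*$.

### B. Communication Network and Distributed Algorithm

Communication takes place in steps $s=1,2,\dots$ along digraphs $\mathcal G(s)$. The digraphs and the message lengths are fixed in advance and known to all. A message sent in step $s$ is an arbitrary function of the sender's data, of $b$, of common random bits and of the messages received before step $s$. Local computation is free. An asynchronous algorithm must in particular work in this model.

A *walk* either stays or follows an edge of $\mathcal G(s)$ in each step $s$.

*Definition 2.1 (Tour time):* The tour time $\tau$ is the first step at which a walk that starts at agent 1 can have visited $2,3,\dots,N-1$ in this order and returned to agent 1. □

On the complete graph $\tau=N-1$. On the directed cycle $N\to N-1\to\dots\to1\to N$ we have $\tau=N(N-2)$.

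The algorithms use a more restrictive type of round. In a *sweep of $B$ words*, agent 1 (the *root*) broadcasts $B$ words. It receives $B$ words that aggregate the replies, such as sums, short lists or weighted random samples. A sweep takes two steps on the complete graph. On a static bidirectional network with a known shortest-path tree it takes at most twice the diameter, with $B$ words per link.

## III. A Review on Prices and Sampling

For a price vector $y\in\mathbb R^d$ let

$$F(y)=\sum_{i=1}^N\max_{x\in\mathcal X_i}(A_i^Ty-c_i)^Tx-b^Ty .$$

By duality, $\min F=-\phi^*$. The function $F$ is a maximum of affine functions with coefficients of $O(L+\log n)$ bits. It therefore has a minimizer in the interior of a known cube $Y$ of radius $2^{O(d(L+\log n))}$ [13].

To *query* $y$, each agent solves its sub-problem and the resulting columns are added. This gives $F(y)$ and an affine minorant of $F$ that is tight at $y$.

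An edge direction $e$ of $\mathcal X_i$ defines the affine function $h(y)=(A_i^Ty-c_i)^Te$. We discard the constant ones and identify the others with their zero hyperplanes. On a convex set where all these functions have constant sign, $F$ is affine. For a box problem, after rescaling each $h$,

$$F=\text{affine function}+\sum_h|h|. \tag{1}$$

The following is a consequence of the union bound and Hoeffding's inequality.

*Lemma 3.1 (Sampling):* Consider at most $n^a$ subsets of a finite probability space, with $a\ge1$. Each of the following holds with failure probability at most $n^{-a}/1000$.

(i) A sample of size $O(a\varepsilon^{-1}\log n)$ meets every subset of mass above $\varepsilon$.

(ii) A sample of size $O(a\varepsilon^{-2}\log n)$, or any larger one, estimates all masses to within $\varepsilon$. □

Points of $\mathbb R^d$ have $n^{O(d)}$ sign patterns with respect to $n$ hyperplanes [14]. The set of hyperplanes meeting the relative interior of a simplex is determined by the sign patterns of its vertices. Thus (i) applies to these sets with $a=O(d^2)$.

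## IV. The Lower Bound

Each agent will hold a tree of candidate columns, one of which is planted as the optimal one. Agent $i+1$ can recognize its planted column only after that of agent $i$ has been disclosed. Hiding a planted object among decoys with the same marginal law goes back to [15], see also [16]. The sequential dependence is a form of pointer chasing [17].

The difficulty here is that all planted columns must be optimal for one price vector in $\mathbb R^d$, although there are exponentially many agents. We achieve this with nested scales.

### A. The Hard Problem

Fix integers $d,\ell,Q\ge1$ with $N=\binom{d+\ell}{d}\ge3$. Note that $d\ell<N$. Put

$$\delta=\frac1{40N^2},\qquad K=(7N)^9Q,\qquad M=K^\ell,\qquad \Lambda=\ell!\,KM^2 .$$

*Agents.* List the vectors in $\mathbb Z_{\ge0}^d$ with coordinate sum at most $\ell$ in increasing lexicographic order, as $\alpha^1=0,\dots,\alpha^N$. Let

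$$a_i=(\alpha^i_1,\dots,\alpha^i_{d-1},1)^T .$$

For $t\ge2$, let $j(t)$ be the last nonzero position of $\alpha^t$, and define $p(t)<t$ by $\alpha^{p(t)}=\alpha^t-e_{j(t)}$. The *chain* of agent $i$ consists of $i,p(i),p(p(i)),\dots$, with agent 1 left out. It has at most $\ell$ elements. Set

$$\varepsilon_t=\Lambda^{-(d+1)t},\qquad r_t=\varepsilon_{p(t)}\Lambda^{-j(t)},\qquad
u_t=\begin{cases}e_j-(\alpha^t_j-1)e_d&\text{if } j=j(t)<d,\\ e_d&\text{if } j(t)=d.\end{cases}$$

Then $\|u_t\|_1\le\ell$ and $|a_i^Tu_t|\le\ell$. Moreover:

(P1) If $t$ is in the chain of $i$, then $a_i^Tu_t\in\{1,\dots,\ell\}$.

(P2) If $p(t)<s<t$, then $a_s^Tu_t=0$ and $r_s\le r_t/\Lambda$.

To see this, let $j=j(t)$. If $j=d$, then $a_i^Tu_t=1$ and $p(t)=t-1$, so both claims hold. If $j<d$, then $a_i^Tu_t=\alpha^i_j-\alpha^t_j+1$. In (P1) we have $\alpha^i_j\ge\alpha^t_j$. In (P2), $\alpha^s$ agrees with $\alpha^{p(t)}$ in its first $j$ positions, which gives $a_s^Tu_t=0$, $j(s)>j$ and $p(s)\ge p(t)$.

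*Secret.* Let $\varepsilon=\varepsilon_N$ and $w_i=\varepsilon^{4i}$. Draw independently

- $m_t$ uniformly from $\varepsilon_t\mathbb Z\cap[0,r_t)$ for $t\ge2$, a set with at least $\Lambda$ elements;
- $\xi_i$ uniformly from $(\varepsilon^{4N+3}\mathbb Z\cap[0,\varepsilon^3w_i))^d$ for $i\ge1$.

Let $W_k$ be the collection of these variables with index at most $k$. Define $y_t=\sum_{s=2}^t m_su_s$ and

$$\pi_i=a_i^Ty_i,\qquad R_i=w_i\pi_ia_i+\xi_i,\qquad R_{N+1}=0,\qquad \zeta_i=\xi_i-R_{i+1},\qquad b=R_1 .$$

Since $m_t\le1/\Lambda$, we have $\|y_N\|_1\le1$ and $|\pi_i|\le1$. Consequently

$$\|R_{i+1}\|_\infty\le2\ell\varepsilon\cdot\varepsilon^3w_i,\qquad\|\zeta_i\|_\infty\le2\varepsilon^3w_i. \tag{2}$$

The *key* of agent $i$ is the sequence of *labels*

$$g_{i,t}=a_i^T(y_t-y_{p(t)}),$$

where $t$ runs through its chain in increasing order. The vector $\zeta_i$ is attached to the last label, and the key of agent 1 is $\zeta_1$ alone. The labels sum to $\pi_i$. The whole key is a function of $W_{i+1}$.

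Under the *reference law*, the labels are independent, the label for $t$ is distributed as $(a_i^Tu_t)m_t$, and the attached vector is an independent copy of $\xi_i$.

*Local data.* Take a complete $K$-ary tree with one level of edges for each element of the chain of $i$. Label its edges independently by the reference law of their level. For an initial segment $\theta$ of a key, let $\nu_\theta$ be the law of this tree after $\theta$ has been written on the first edges of the path to a uniformly random leaf.

Given the secret, the agents receive independent trees, each with law $\nu_\theta$ for $\theta$ its whole key. The selected leaf is called *planted*. Agent 1 has a single leaf, which carries $\zeta_1$.

A leaf has a *price* $\pi\in\varepsilon_i\mathbb Z$, the sum of the labels on its path, and an attached vector $\zeta$. Its column is

$$\big(w_i\pi^2/2,\ \ w_i\pi a_i+\zeta\big).$$

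Sort these at most $M$ columns by price as $z^1,z^2,\dots$. Agent $i$ has a variable $x_{i1}=1$ with column $z^1$, and variables $x_{ik}\in[0,1]$ with columns $z^k-z^{k-1}$ for $k\ge2$. This is a box problem. Adding the constraints $x_{i1}\ge x_{i2}\ge\cdots$ gives a variant in which $\mathcal X_i$ is a simplex with at most $M$ extreme points.

All data are multiples of $\varepsilon^{4N+3}/2$ and have magnitude $O(\ell)$. After a common scaling they are integers with $L=O(N^3\log(NQ))$ bits.

### B. Properties of the Construction

*Lemma 4.1 (Optimal value):* The problem is feasible. With probability at least $1-\delta$, its optimal value is $\phi^\circ=\sum_iw_i\pi_i^2/2$.

*Proof:* Let $x_i^\circ=(1,\dots,1,0,\dots,0)$ select the planted column. Then $A_ix_i^\circ=R_i-R_{i+1}$, so $x^\circ$ is feasible in both variants and has cost $\phi^\circ$.

Of two distinct leaves, one is not planted. Its last label is uniform on at least $\Lambda$ values and independent of all other labels. Hence, except with probability $NM^2/\Lambda\le\delta$, the prices within each tree are distinct. Assume this.

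For $t>i$, either $p(t)<i$ and $a_i^Tu_t=0$ by (P2), or $p(t)\ge i$ and $m_t\le\varepsilon_i/\Lambda$. Therefore

$$|a_i^Ty_N-\pi_i|\le N\ell\varepsilon_i/\Lambda\le\varepsilon_i/4 .$$

At the price vector $y_N$, the variable that joins consecutive prices $\pi<\pi'$ has reduced cost

$$w_i(\pi'-\pi)\Big(\frac{\pi+\pi'}2-a_i^Ty_N\Big)-(\zeta'-\zeta)^Ty_N .$$

The first term has magnitude at least $w_i\varepsilon^2/4$. It is negative if $\pi'\le\pi_i$ and positive otherwise. By (2), the second term has magnitude at most $4w_i\varepsilon^3$, which is smaller. So $x^\circ$ minimizes the Lagrangian and is optimal. ■

For $k<i$, let $\theta_i(k)$ be the segment of labels $g_{i,t}$ with $t\le k$. For $k>i$, let $\theta_i(k)$ be the whole key. In both cases $\theta_i(k)$ is a function of $W_k$.

*Lemma 4.2 (Fresh labels):* Let $k<i$. Given $W_k$, the part of the key of agent $i$ that follows $\theta_i(k)$ is within total variation distance $\delta$ of its reference law.

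*Proof:* Let $t>k$ be in the chain of $i$ and condition on $W_{t-1}$, which determines the earlier labels. We have

$$g_{i,t}=(a_i^Tu_t)m_t+\sum_{p(t)<s<t}(a_i^Tu_s)m_s .$$

The sum is a multiple of $\varepsilon_{t-1}$. By (P1) and $\ell!\mid\Lambda$, it is therefore a multiple of the grid spacing $(a_i^Tu_t)\varepsilon_t$ of the first term. By (P2), its magnitude is at most $N\ell r_t/\Lambda$. The shift thus changes the law by at most $N\ell/\Lambda$.

Next condition on all secret variables except $\xi_i$. Then $\zeta_i$ is a shift of $\xi_i$ along its grid, and by (2) this changes the law by at most $2d\ell\varepsilon$. The errors add up to at most $3N^3/\Lambda\le\delta$. ■

*Lemma 4.3 (Hiding):* Let $\theta$ be a proper initial segment of a key. Let $\omega$ consist of a fixed number of further labels, with reference law $\mu$. For every set $S$ of trees with $\nu_\theta(S)>0$,

$$\mathbb E_{\omega\sim\mu}\left|\frac{\nu_{\theta\omega}(S)}{\nu_\theta(S)}-1\right|\le\sqrt{\frac2K\ln\frac1{\nu_\theta(S)}} .$$

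*Proof:* Draw a tree from $\nu_\theta$ and consider the node at which $\theta$ ends. Through each of its $K$ children follow a uniformly random path, and read off continuations $\omega_1,\dots,\omega_K$. These are independent with law $\mu$. Let $\mu_k$ be the law of $\omega_k$ given that the tree lies in $S$.

Choosing $k$ uniformly and conditioning on $\omega_k=\omega$ produces the law $\nu_{\theta\omega}$. By Bayes' rule, the ratio in the statement equals $K^{-1}\sum_k\mu_k(\omega)/\mu(\omega)$.

Relative entropy with respect to a product measure is superadditive, so $\sum_kD(\mu_k\|\mu)\le\ln(1/\nu_\theta(S))$. The claim follows from the triangle inequality, Pinsker's inequality $\|\mu_k-\mu\|_1\le\sqrt{2D(\mu_k\|\mu)}$ and Jensen's inequality. ■

### C. Main Result

*Theorem 4.4 (A tour is necessary):* Let $d,\ell,Q\ge1$, $N=\binom{d+\ell}d\ge3$ and $M=((7N)^9Q)^\ell$. There is a distribution on feasible box problems with $N$ agents, $d$ coupling constraints, at most $M$ variables per agent and $L=O(N^3\log(NQ))$, with the following property.

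On any network, if every agent sends at most $Q$ bits in total and agent 1 announces a value after $T<\tau$ steps, then this value equals $\phi^*$ with probability less than $1/10$. The same holds with simplices having at most $M$ extreme points in place of boxes. □

*Proof:* By averaging we may assume that the algorithm is deterministic. We let each agent see its whole tree. We compare the real run with an ideal run in which the secret is released only along the tour.

*Step 1: The ideal run.* Let $\kappa_i(s)-1$ be the largest $k\ge0$ such that some walk has visited $1,\dots,k$ in this order and is at agent $i$ after step $s$. The function $\kappa$ does not decrease along walks, and $\kappa_i(s)\ne i$. Since $T<\tau$, we have $2\le\kappa_1(T)\le N-1$.

Put $\theta_{i,s}=\theta_i(\kappa_i(s))$ for $s<T$, and let $\theta_{i,T}$ be the whole key. Given $b$ and a record of the messages, let $S_{i,s}$ be the set of trees on which agent $i$ would send its recorded messages in steps $1,\dots,s$. The set $S_{i,0}$ contains all trees.

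In the ideal run the secret is drawn as before. In step $s$, agent $i$ uses independent coins to draw a tree from $\nu_{\theta_{i,s-1}}$ conditioned on $S_{i,s-1}$. It sends the messages that the algorithm prescribes for this tree. If the conditioning event has probability zero, it sends fixed default messages.

By induction on $s$, everything agent $i$ receives up to step $s$ and sends up to step $s+1$ is a function of $W_{\kappa_i(s)}$ and the coins. The data of agent 1 are a function of $W_2$. Hence the announced value is a function of $W_{N-1}$ and the coins.

Given $W_{N-1}$, the number $\phi^\circ$ is a nonconstant quadratic function of $m_N$. So in the ideal run the announced value equals $\phi^\circ$ with probability at most $2/\Lambda\le\delta$.

*Step 2: The likelihood ratio.* Define

$$Z_{i,s}=\prod_{s'\le s}\frac{\nu_{\theta_{i,s'-1}}(S_{i,s'})}{\nu_{\theta_{i,s'-1}}(S_{i,s'-1})},\qquad
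\rho_{i,s}=\frac{\nu_{\theta_{i,s}}(S_{i,s})}{\nu_{\theta_{i,s-1}}(S_{i,s})},$$

where a default message contributes the factor 1 to $Z_{i,s}$. Until the first default message, telescoping gives

$$\nu_{\theta_{i,s-1}}(S_{i,s})=Z_{i,s}\prod_{s'<s}\rho_{i,s'} . \tag{3}$$

Given the secret, a record has probability $\prod_iZ_{i,T}$ in the ideal run. In the real run it has probability $\prod_i\nu_{\theta_{i,T}}(S_{i,T})$, because the trees are conditionally independent. By (3), the ratio of the real to the ideal probability is $\prod_{i,s}\rho_{i,s}$.

For each agent, $\rho_{i,s}=1$ except at the steps at which $\theta_{i,s}$ grows. There are at most $\ell$ such steps, and they depend only on the network.

*Step 3: The ratio is rarely small.* Call an ideal outcome *good* if $Z_{i,T}\ge\delta2^{-Q}$ and $\rho_{i,s}\ge1-\delta$ for all $i$ and $s$. By (3), a good outcome has no default messages.

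The expected reciprocal of the probability of a message is at most the number of possible messages. Hence $\mathbb E[1/Z_{i,T}]\le2^Q$, and the first condition fails for agent $i$ with probability at most $\delta$.

Suppose that it holds and that $s$ is the first step with $\rho_{i,s}<1-\delta$. Then (3) gives

$$\nu_{\theta_{i,s-1}}(S_{i,s})\ge\delta2^{-Q}(1-\delta)^\ell\ge\delta2^{-Q-1}. \tag{4}$$

Fix a step $s$ at which the segment grows, so that $k=\kappa_i(s-1)<i$. Condition on $W_k$ and the coins. This fixes $\theta_{i,s-1}$ and $S_{i,s}$. If (4) holds, then Lemmas 4.2 and 4.3 and Markov's inequality bound the probability of $\rho_{i,s}<1-\delta$ by

$$\delta+\frac1\delta\sqrt{\frac2K\ln\frac{2^{Q+1}}\delta}\le2\delta .$$

The last inequality uses $\ln(2^{Q+1}/\delta)\le2.5NQ$ and the value of $K$. Altogether, an outcome fails to be good with probability at most $N(1+2\ell)\delta\le2N^2\delta$.

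*Step 4: Conclusion.* On good outcomes the likelihood ratio is at least $(1-\delta)^{N\ell}\ge1-N^2\delta$. The real run therefore announces a value different from $\phi^\circ$ with probability at least

$$(1-N^2\delta)(1-2N^2\delta-\delta)\ge1-3N^2\delta-\delta .$$

By Lemma 4.1, it is correct with probability at most $3/40+2\delta<1/10$. ■

*Corollary 4.5 (Exponentially many rounds):* Fix a constant $C$ and let $d$ be large. There are problems with $N=\binom{2d}d\ge2^d$ agents, $d$ coupling constraints, $\log n=O(d^2)$ and $L\le N^4$ on which every algorithm with messages of $N^C$ words and success probability $2/3$ needs

(i) at least $N-1$ steps on the complete graph;

(ii) at least $N(N-2)$ steps on the directed cycle of § II-B. □

*Proof:* Take $\ell=d$ and $Q=N^{C+3+4c_0}$. For large $d$ a word has at most $N^{4c_0}$ bits, so an agent sends at most $Q$ bits in $N^2$ steps. Apply Theorem 4.4. ■

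*Remark 4.6 (Scope and sharpness):* The corollary covers the algorithm of [1], with any pivot or pricing rule. For the simplex variant, (i) is sharp up to a factor $O(\log^2N)$. Indeed, the dual of the master program has $N+d$ variables and at most $NM$ constraints. The method of [5] solves it in $O((N+d)\log(NM))$ rounds with messages of $\mathrm{poly}(N)$ words. □

## V. Algorithms

Throughout this section, $\ell$ is an integer with $1\le\ell\le\log n$.

### A. Nested Search in Fixed Dimension

The first algorithm combines the search of Megiddo [9] with sampling, in the spirit of [6], [12]. We include it to show that the exponent in Theorem 4.4 is correct.

The root keeps the maximum $\hat F$ of all minorants obtained so far and the least queried value $\bar F$. After an initial query, the open convex set

$$D=\{y\in\operatorname{int}Y:\hat F(y)<\bar F\}$$

can only shrink. To *clear* an affine subspace $E$ means to make $D\cap E$ empty. A point is cleared by querying it.

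> *Nested Search on $E$, with $\dim E=k\ge1$:* Start with $\Delta=E\cap\operatorname{int}Y$, and stop as soon as $D\cap E$ is empty. A hyperplane is *live* if it meets $\Delta$ and does not contain $E$.
>
> (i) While there are live hyperplanes, sample $\beta$ of them and form the bottom-vertex triangulation [14] of their arrangement in $E\cap Y$. Clear, in parallel, the affine hulls of all its $(k-1)$-simplices. The convex set $D\cap E$ now lies in the relative interior of one $k$-simplex. Intersect $\Delta$ with that interior.
>
> (ii) Query the centroid of $k+1$ affinely independent vertices of the closure of $\Delta$. Then query a vertex that minimizes the minorant just obtained.

*Theorem 5.1 (Fixed dimension):* For fixed $d$, Nested Search on $\mathbb R^d$ solves OP with probability at least $0.9$ in $O(\ell^d)$ sweeps of $n^{1/\ell}(\log n)^{O(1)}$ words. The constants depend only on $d$. □

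*Proof:* In (ii), $F$ is affine on $\Delta$, so the minorant coincides with $F$ there. The second query then gives $\bar F\le\hat F$ on $\Delta$, and $E$ is cleared.

Let $\varepsilon=n^{-1/((d^2+1)\ell)}$ and $\beta=O(\varepsilon^{-1}\log n)$. By Lemma 3.1, with probability at least $0.9$ every repetition of (i), in every call, reduces the number of live hyperplanes by the factor $\varepsilon$. Each call then has $O(\ell)$ repetitions, which gives $O(\ell^d)$ sweeps.

A triangulation has $O(\beta^d)$ simplices, so $O(\beta^{d^2})$ calls run at once. This gives the bound on the message length. Each of the $d$ recursion levels multiplies bit lengths by a constant.

At the end, $\hat F\ge\bar F=\min F$ on $Y$, with equality at an interior point. By convexity, $\hat F$ has global minimum $-\phi^*$. By duality, a convex combination of at most $d+1$ query responses is optimal for OP, and the root broadcasts its coefficients. ■

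### B. Predict and Correct for Box Problems

For box problems we recurse on the number of hyperplanes and leave the dimension unchanged. The agents predict the signs of most hyperplanes at the optimum and solve the remaining problem recursively. They then look for one wrong prediction and update the predictor by weighted majority [18].

*Preprocessing.* Two standard perturbations remove degeneracy.

First, perturb the costs by $(d+1)$-wise independent uniform values from a set of at least $100n^{d+1}$ dyadic numbers of magnitude $2^{-\Theta(d(L+\log n))}$. With probability $0.99$, no $d+1$ hyperplanes in (1) have a common point. Distinct vertex values of OP differ by at least $2^{-O(d(L+\log n))}$, so with a suitable constant every optimal vertex of the perturbed problem is optimal for OP.

Second, add a small multiple of $\|y\|^2$ to $F$. The unique minimizer over $Y$ is then a minimizer of $F$ [19]. A coefficient with $\mathrm{poly}(d,L,\log n)$ bits suffices, because on $Y$ the function $F$ grows with the distance from its minimizers at a rate of at least $2^{-\mathrm{poly}(d,L,\log n)}$ [13].

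From a minimizer of $F$, complementary slackness fixes all but at most $d$ variables. The root collects these and completes an optimal vertex. It therefore suffices to find the minimizer $y^*$ over $Y$ of

$$\Phi=G_0+\sum_{h\in U}|h| ,$$

where $G_0$ is strictly convex and known to the root, and each agent knows which of its hyperplanes belong to $U$.

> *Solve$(G_0,U)$:* If $|U|\le20d(d+1)n^{1/\ell}$, collect $U$ and minimize $\Phi$ directly. Otherwise let $\varepsilon=1/(20n^{1/\ell})$. Sample and broadcast $O(\varepsilon^{-1}d^2\log n)$ hyperplanes of $U$. Triangulate their arrangement in $Y$ by a fixed rule, using only its vertices, and give each closed $d$-simplex weight 1. Repeat $J=O(d^2\log n)$ times:
>
> (S-I) Call $h\in U$ *heavy* if it meets simplices carrying at least $1/10$ of the total weight. Abort if more than $|U|/n^{1/\ell}$ hyperplanes are heavy. For every other $h$, choose $v=\pm2h$ so that $v$ is negative throughout simplices carrying at least $0.45$ of the total weight. Call these $v$ *light*.
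>
> (S-II) Run *Correct*, which computes some points and reports one light $v$. Halve the weight of every simplex throughout which $v$ is negative.
>
> Return the computed point with the least value of $\Phi$.

Write $v_+=\max\{v,0\}$. Since $|h|=v_+-v/2$, we have $\Phi=G+V$, where

$$G=G_0+\sum_{h\text{ heavy}}|h|-\tfrac12\sum_{v\text{ light}}v,\qquad V=\sum_{v\text{ light}}v_+ .$$

The prediction is that $v(y^*)<0$ for all light $v$. The routine *Correct* looks for a violation, using reweighting in the style of [4]. Its parameters are

$$\eta=\frac1{32},\qquad\gamma=\frac{\eta^2}{6(d+1)},\qquad H=\Big\lceil\frac{2(d+1)\log n}{\eta^2}\Big\rceil ,$$

together with a sufficiently large power of two $m=O(d\log n/(\eta\gamma)^2)$.

> *Correct:* Give each light $v$ the weight $\omega_v=1$. Perform $H$ iterations:
>
> (i) Let $q_v=\omega_v/\sum_u\omega_u$. Choose $j$ uniformly from $\{1,\dots,4/\eta^3\}$ and draw a multiset $S$ of $2^jm$ independent samples from $q$. Put
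> $$\hat V=\frac{1-\eta}{|S|}\sum_{v\in S}\frac{v_+}{q_v}.$$
>
> (ii) Compute the minimizer $z$ of $G+\hat V$ over $Y$ by calling *Solve* on the heavy hyperplanes.
>
> (iii) Let $f_v=v(z)_+/q_v$, and let $t$ be the $\lceil\gamma|S|\rceil$-th largest value of $f$ on $S$. Draw a light $v$ with probability proportional to $q_v\min\{f_v,t\}$, or arbitrarily if all these numbers vanish.
>
> (iv) Let $I=\{v:f_v>t\}$. If $q(I)\le2\gamma$, double the weights on $I$.
>
> Report the function drawn in a uniformly random iteration.

*Lemma 5.2 (Finding a wrong prediction):* Suppose that each recursive call is correct with probability at least $1-\eta$. Then, with probability at least $3/4$, *Correct* either computes $y^*$ or reports a function $v$ with $v(y^*)\ge0$.

*Proof:* By the optimality condition there are $x_v\in[0,1]$ with $x_vv(y^*)=v(y^*)_+$ such that $y^*$ minimizes $G+\sum_vx_vv$ over $Y$. This minimizer is unique, by strict convexity. It suffices to report some $v$ with $x_v>0$.

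The vectors $(x_vv(y))_v$, for $y\in\mathbb R^d$, span a space of dimension at most $d+1$. Take an Auerbach basis of it for the $\ell_1$-norm, as in [20]. Its vectors have norm 1, and the coefficients of any vector are bounded in magnitude by that vector's norm. Let $\sigma_v$ be the sum of the absolute values of the $v$-th entries of the basis vectors. Then

$$\sum_v\sigma_v\le d+1,\qquad|x_vv(y)|\le\sigma_v\sum_u|x_uu(y)|\quad\text{for all }y. \tag{5}$$

We exclude four events in the reported iteration, each of probability at most $\eta$.

*(a) The recursive call fails.* This has probability at most $\eta$ by assumption.

*(b) The weights are doubled and $\sigma(I)>\eta$.* Suppose this happens in $P$ iterations. Every final weight is at most $n(1+2\gamma)^H$, so

$$\eta P\le\sum_v\sigma_v\log\omega_v\le(d+1)(\log n+3\gamma H)\le\eta^2H .$$

Thus $P\le\eta H$ in every run.

*(c) For some $y$ and $s\ge0$, the frequency in $S$ of $\{v:v(y)>sq_v\}$ differs from its $q$-mass by more than $\eta\gamma$.* There are $n^{O(d)}$ such sets, so Lemma 3.1 applies.

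*(d) $\hat V(y^*)>V(y^*)$.* This is impossible if $V(y^*)=0$. Otherwise put $\lambda_v=v(y^*)_+/V(y^*)$ and $s_v=\lambda_v/(|S|q_v)$. The event implies $\sum_{v\in S}s_v>1+\eta$.

Some sampled $v$ has $s_v>1$ with probability at most $\sum_{s_v>1}\lambda_v/s_v$. The sum of the sampled terms with $s_v\le1$ has mean at most 1 and variance at most $\sum_{s_v\le1}\lambda_vs_v$. By Chebyshev's inequality, for fixed $j$ the event has probability at most

$$\eta^{-2}\sum_{\lambda_v>0}\lambda_v\min\{s_v,1/s_v\}.$$

Increasing $j$ by one halves $s_v$, so for each $v$ these minima sum to at most 4 over all $j$. Averaging over $j$ gives the bound $\eta$.

Now assume that none of (a)–(d) occurs and that $z\ne y^*$. Then

$$G(z)+\hat V(z)\le G(y^*)+\hat V(y^*)\le G(y^*)+\sum_vx_vv(y^*)<G(z)+\sum_vx_vv(z).$$

With $\Gamma=\sum_vx_vv(z)_+$, this gives $0\le\hat V(z)<\Gamma$ and $\sum_v|x_vv(z)|\le2\Gamma$.

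The sample frequency of $I$ is below $\gamma$. Since (c) does not occur, $q(I)\le2\gamma$ and the weights are doubled. Since (b) does not occur, $\sigma(I)\le\eta$. By (5), the set $I$ contributes at most $2\eta\Gamma$ to $\Gamma$. Hence

$$\sum_{x_v>0}q_v\min\{f_v,t\}\ge\sum_{v\notin I}x_vv(z)_+\ge(1-2\eta)\Gamma>0. \tag{6}$$

For $0\le s<t$, the set $\{f>s\}$ has sample frequency at least $\gamma$. Its $q$-mass is therefore at most $1+\eta$ times that frequency. Integrating over $s$ gives

$$\sum_vq_v\min\{f_v,t\}\le\frac{1+\eta}{1-\eta}\hat V(z)\le\frac{\Gamma}{1-2\eta}. \tag{7}$$

By (6) and (7), the function drawn in (iii) has $x_v>0$ with probability at least $(1-2\eta)^2\ge1-4\eta$. The total failure probability is at most $8\eta=1/4$. ■

*Theorem 5.3 (Box problems):* There is an absolute constant $C$ such that, for $1\le\ell\le\log n$, every feasible box problem is solved with probability at least $0.9$ in $(Cd^3\log^2n)^\ell$ sweeps of $O(d^4n^{1/\ell}\log n)$ words. □

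*Proof:* We show by induction on $|U|$ that *Solve* is correct with probability at least $1-\eta$.

By Lemma 3.1, with probability $0.999$ the interior of every simplex meets at most $\varepsilon|U|$ hyperplanes. Any other hyperplane that meets the simplex contains one of its vertices, and there are at most $d(d+1)\le\varepsilon|U|$ of those. By averaging, at most $20\varepsilon|U|=|U|/n^{1/\ell}$ hyperplanes are heavy, whatever the weights are. So the call does not abort.

By Lemma 5.2 and Azuma's inequality, with probability $0.99$ *Correct* fails in at most $0.3J$ repetitions. Assume this, and suppose that $y^*$ is never computed. A simplex containing $y^*$ is then halved only in failed repetitions, so its final weight is at least $2^{-0.3J}>0.81^J$.

On the other hand, the total weight starts at $n^{O(d^2)}$ and is multiplied by at most $1-0.45/2=0.775$ in each repetition. For a suitable $J=O(d^2\log n)$ this is a contradiction. Hence $y^*$ is computed and returned.

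The recursion has depth less than $\ell$. Each call makes $JH=O(d^3\log^2n)$ recursive calls and $O(JH)$ further sweeps. The agents reconstruct all weights from the broadcasts. The longest messages are the samples and the set $U$ in the base case, and these satisfy the stated bound.

Finally, the $\omega_v$ and the sample sizes are powers of two. At every level, the coefficients of the objective are therefore dyadic numbers with $\mathrm{poly}(d,L,\log n)$ bits. Each point $z$ solves a linear system of order at most $2d$ with such coefficients, so every number sent fits in a word. ■

### C. Tight Bounds

In the next statement, an algorithm must succeed with probability at least $2/3$ on all feasible problems of the given type, for every $N$ and $L$.

*Corollary 5.4 (Round complexity):*

(i) Fix $d$ and $\ell\ge2$, and let $n$ be sufficiently large. With $n^{1/(\ell+1)}$ words per sweep, the optimal number of sweeps for OP is $\Theta(\ell^d)$, with constants depending only on $d$.

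(ii) There is a constant $c>0$ such that the following holds for large $n$ and $\log n\le d\le n^c$. The least $B$ for which box problems can be solved in $B$ sweeps of $B$ words is

$$B=\exp\Big(\Theta\big(\sqrt{\log n\,\log d}\big)\Big).$$

The same holds for the least $B$ such that $\phi^*$ can be computed in $B$ passes over a stream of the variables with $B$ words of memory. □

*Proof:* (i) The upper bound is Theorem 5.1 with $\ell+2$ in place of $\ell$. For the lower bound, apply Theorem 4.4 with the largest $Q$ for which $NM\le n$. Then $Q=\Omega_{d,\ell}(n^{1/\ell})$, and words have $(\log n)^{O(1)}$ bits. So at least $(N-1)/2=\Omega(\ell^d)$ sweeps are needed.

(ii) For the upper bound, use Theorem 5.3 with $\ell=\lceil\sqrt{\log n/\log d}\,\rceil$. A streaming algorithm simulates a sweep in one pass, treating each variable as an agent and storing all broadcasts.

For the lower bound, take $\ell=\lfloor c'\sqrt{\log n/\log d}\,\rfloor$ with a small constant $c'$. We have $\ell\ge1$ if $c\le c'^2$. Since $\ell\le\sqrt d$,

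$$d^{\ell/2}\le N\le(d+1)^\ell .$$

Let $Q$ be a sufficiently large fixed power of $N$, so that it covers $N$ sweeps or passes of $N$ words. The hard problems have at most $NM=d^{O(\ell^2)}\le n$ variables, and they need at least $(N-1)/2$ sweeps.

A streaming algorithm that reads the agents in the order $N,\dots,1$ is a distributed algorithm in which the memory travels around the cycle, one edge at a time. The tour is completed only at the end of pass $N-1$. In both models we obtain $B\ge(N-1)/2=\exp(\Omega(\sqrt{\log n\,\log d}))$. ■

### D. Discussion

The lower bound concerns exact solutions and uses data with $\mathrm{poly}(N)$ bits. Long numbers are unavoidable, since the ellipsoid method applied to $F$ needs only $\mathrm{poly}(d,L,\log n)$ sweeps [13]. The theorem shows that this dependence on $L$ cannot be removed. It does not exclude fast algorithms for short data or for approximate solutions.

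The algorithms are designed to save communication. They use a root, their local computations are exponential in $d$, and the constant in the message length of Theorem 5.3 is very large. Theorem 5.3 also relies on the representation (1). We have not proved it for general polytopes, where the tight bounds are those of Corollary 5.4(i) and Remark 4.6.

## VI. Conclusions

A small number of coupling constraints does not make exact decomposition fast. Already $O(\log N)$ of them can force information to pass through the agents one at a time, for any algorithm with messages of polynomial length. This separates coupled programs from programs with shared variables, where sampling gives a number of rounds linear in $d$. For fixed $d$, nested search has the optimal order of rounds. For box constraints with $\log n\le d\le n^c$, the true cost is superpolynomial when $\log d=o(\log n)$, yet it is then also $n^{o(1)}$. Whether general polytopes admit the same upper bound remains open.

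## References

[1] M. Bürger, G. Notarstefano, and F. Allgöwer, "Locally constrained decision making via two-stage distributed simplex," in *Proc. IEEE CDC-ECC*, 2011.

[2] G. B. Dantzig and P. Wolfe, "The decomposition algorithm for linear programs," *Econometrica*, vol. 29, 1961.

[3] G. Notarstefano and F. Bullo, "Distributed abstract optimization via constraints consensus: Theory and applications," *IEEE Trans. Automatic Control*, vol. 56, 2011.

[4] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, 1995.

[5] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," in *Proc. PODS*, 2019.

[6] T. M. Chan and E. Y. Chen, "Multi-pass geometric algorithms," *Discrete Comput. Geom.*, vol. 37, 2007.

[7] M. Braverman, G. Kol, S. Moran, and R. R. Saxena, "Convex set disjointness, distributed learning of halfspaces, and LP feasibility," arXiv:1909.03547, 2019.

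[8] S. S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," in *Proc. SODA*, 2020.

[9] N. Megiddo, "Linear programming in linear time when the dimension is fixed," *J. ACM*, vol. 31, 1984.

[10] E. Zemel, "An O(n) algorithm for the linear multiple choice knapsack problem and related problems," *Inform. Process. Lett.*, vol. 18, 1984.

[11] C. H. Norton, S. A. Plotkin, and É. Tardos, "Using separation algorithms in fixed dimension," *J. Algorithms*, vol. 13, 1992.

[12] J. Cslovjecsek, F. Eisenbrand, C. Hunkenschröder, L. Rohwedder, and R. Weismantel, "Block-structured integer and linear programming in strongly polynomial and near linear time," in *Proc. SODA*, 2021.

[13] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

[14] J. Matoušek, *Lectures on Discrete Geometry*. Springer, 2002.

[15] N. Alon, N. Nisan, R. Raz, and O. Weinstein, "Welfare maximization with limited interaction," in *Proc. FOCS*, 2015.

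[16] S. Assadi, G. Kol, and Z. Zhang, "Rounds vs communication tradeoffs for maximal independent sets," in *Proc. FOCS*, 2022.

[17] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, 1993.

[18] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Inform. and Comput.*, vol. 108, 1994.

[19] O. L. Mangasarian and R. R. Meyer, "Nonlinear perturbation of linear programs," *SIAM J. Control Optim.*, vol. 17, 1979.

[20] A. Dasgupta, P. Drineas, B. Harb, R. Kumar, and M. W. Mahoney, "Sampling algorithms and coresets for $\ell_p$ regression," *SIAM J. Comput.*, vol. 38, 2009.
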